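# Mean-field Langevin training: exact tail exponents for large width and long time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy gradient descent on a two-layer network of width $N$ is described by the mean-field Langevin dynamics. We determine the exponential order of the probability that a run of length $T$ has an atypical time average. First, we compute normalised log-moment generating functions up to an error of the optimal order $1/N+1/T$, without convexity of the loss or a log-Sobolev inequality for the interacting system. We deduce a large-deviation principle at speed $NT$, valid however $N$ and $T$ diverge, whose rate is the convex envelope of the mean-field Fisher information. If the noise vanishes at the same time, the Fisher information is replaced by the average negative curvature felt by the neurons at a critical point. Finally, for finite training sets and strongly convex losses, we show that the envelope agrees with the Fisher information near equilibrium but never everywhere. Training therefore has a dynamical phase transition although its free energy is strictly convex.

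## 1 Introduction

Training a wide two-layer network with weight decay amounts to minimising
$$
F(\mu)+\frac12\int|x|^2\,d\mu,\qquad F(\mu)=R(\mu(\phi)),\qquad \mu(\phi)=\int\phi\,d\mu, \tag{1}
$$
over probability measures on $\mathbb R^d$. Here $\phi(x)$ is the function computed by a neuron with parameters $x$, the network computes $\mu(\phi)$, and $R$ is the risk. Guarantees for noisy training of (1) are mainly of two kinds.

*Convergence estimates* [5, 7, 16, 19, 20, 21] control the error at large times, usually for convex $R$. The quantitative ones are one-sided, and their log-Sobolev constants generally deteriorate at least exponentially as the noise decreases.

*Large-deviation principles* [8, 15] give the exact exponential order in $N$ of the probability of a bad run, but over a fixed time horizon.

In practice both the width and the training time are large. This article determines the exact exponents in that regime.

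### 1.1 Mean-field Langevin dynamics

Put
$$
F'_\mu(x)=\langle DR(\mu(\phi)),\phi(x)\rangle,\qquad b_\mu(x)=x+\nabla F'_\mu(x),\qquad H_\mu(x)=\nabla b_\mu(x).
$$
At noise level $\lambda\in(0,1]$, the neurons evolve according to
$$
dX^i_t=-b_{\mu^N_t}(X^i_t)\,dt+\sqrt{2\lambda}\,dB^i_t,\qquad \mu^N_t=\frac1N\sum_{i=1}^N\delta_{X^i_t}. \tag{2}
$$
All time averages along a run are recorded by the *occupation measure*
$$
\Pi_{N,T}=\frac1T\int_0^T\delta_{\mu_t^N}\,dt\ \in\ \mathcal P(\mathcal P(\mathbb R^d)). \tag{3}
$$
For instance, $\Pi_{N,T}(F)$ is the average loss. The barycentre $\bar\mu_{N,T}=\frac1T\int_0^T\mu^N_t\,dt$ is the network obtained by averaging predictions along the run.

We ask: *how unlikely is a given deviation of these averages when $N$ and $T$ are both large, and does the answer depend on their relative size?* To our knowledge this has not been answered, even for the squared loss.

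### 1.2 The Fisher information and its convex envelope

The answer involves the mean-field *Fisher information*, normalised as
$$
I_\lambda(\mu)=\frac1{4\lambda}\int|\lambda\nabla\log\mu+b_\mu|^2\,d\mu. \tag{4}
$$

**Informal Result 1.1.** *However $N$ and $T$ tend to infinity,*
$$
\mathbb P(\Pi_{N,T}\approx\Pi)\approx\exp\Big(-NT\int I_\lambda\,d\Pi\Big).
$$
*The exponent for $\bar\mu_{N,T}$ is therefore the convex envelope of $I_\lambda$. Even for strongly convex losses it differs from $I_\lambda$: some averages are reached most cheaply by dividing the run between different networks.*

The precise statements are Theorems 5.1 and 6.1. Theorem 4.1 gives a version for finite $N$ and $T$.

### 1.3 Small noise and saddle points

Call $\mu$ *critical* if $b_\mu=0$ holds $\mu$-almost everywhere. For a symmetric matrix $H$, let $\operatorname{tr}H_-$ be the sum of the absolute values of its negative eigenvalues. Define
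$$
S(\mu)=\int\operatorname{tr}(H_\mu)_-\,d\mu,\qquad 
I_0(\mu)=\begin{cases}S(\mu),&\mu\text{ critical},\\ +\infty,&\text{otherwise}.\end{cases} \tag{5}
$$

**Informal Result 1.2.** *If $\lambda\to0$ while $N,T\gg1/\lambda$, the formula in Informal Result 1.1 holds with $I_0$ in place of $I_\lambda$. In particular, the exponent for the average loss is the lower convex envelope of the points $(F(\mu),S(\mu))$, where $\mu$ ranges over the critical measures.*

### Previous work

The two separate limits are classical. Dawson and Gärtner [8] treat $N\to\infty$ at fixed $T$, and Donsker and Varadhan [12] treat $T\to\infty$ at fixed $N$. The many-particle limit of the Fisher information is studied in [9, 14]. Together with [12], these works identify the expected rate when $T\to\infty$ first and $\lambda$ is fixed, but they do not cover the simultaneous limit. Nüsken and Renger [22] take the opposite order for stochastic Stein variational gradient descent. Starting from a formal path-space principle, they use an energy–dissipation identity to obtain a convex Fisher information as the rate at speed $NT$. Lemma 3.1 is a pathwise identity of the same type. For lattice gases, combined limits and dynamical phase transitions are studied in [3, 4].

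For convex $R$, uniform or defective log-Sobolev inequalities [5, 6, 20] can be combined with the Feynman–Kac method of [13] to bound time averages at speed $NT$. Wang [23] treats non-convex pair interactions in the subcritical regime. These inequalities do not give matching lower bounds.

Our upper bound also uses the Feynman–Kac method. Its key step, Lemma 4.2, combines two existing ideas. One is the splitting of the particles into two groups, used for Bose gases with pair interactions [17]. The other is the approximation of empirical measures by conditional laws [23].

For Morse potentials in a fixed finite dimension, Di Gesù and Mariani [11] found the sum of negative eigenvalues in the small-noise expansion of the Fisher information. Proposition 3.2 is a mean-field counterpart that needs no non-degeneracy. The matrix $H_\mu$ is the splitting matrix of [18]. Escape from saddles in measure space by specially designed perturbations is analysed in [24]. For stochastic gradient descent in fixed dimension, long-time tail decay is determined up to logarithmic factors in [1].

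### Our contributions and outline of the article

- We prove a two-sided estimate for exponential moments at every finite $N$ and $T$, with an error that is linear in $1/\lambda$.
- We establish the joint large-deviation principle at fixed and at vanishing noise, in continuous time and for small step sizes.
- We prove that the Fisher information is the exact exponent near equilibrium for convex losses, and that a dynamical phase transition occurs further away.

Section 2 fixes the setting and Section 3 studies the Fisher information. Sections 4, 5 and 6 contain the three contributions in this order. Section 7 discusses limitations.

## 2 Preliminaries

### 2.1 Notation and general assumptions

**Assumption 1.** The space $\mathcal H$ is a separable Hilbert space, and $R\in C^3(\mathcal H)$. The map $\phi\in C^3(\mathbb R^d;\mathcal H)$ satisfies $|\phi|\le1$ and has bounded derivatives up to order three. A constant $L\ge1$ bounds $(\sum_l|\partial_l\phi|^2)^{1/2}$, $|\Delta\phi|$ and $|x\cdot\nabla\phi|$. It also bounds $R$ and its first three derivatives on the unit ball.

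**Assumption 2.** The initial condition is deterministic, and $\frac1N\sum_i|X_0^i|^2\le M$.

Random initialisations are covered by conditioning on them. The coefficient of the weight decay has been set to one by rescaling time, $R$ and $\lambda$.

**Example 2.1.** Let $(z,y)$ be data with $|z|\le1$ and $\mathbb Ey^2<\infty$, and let $\mathcal H$ be the $L^2$ space of their law. For $x=(c,v)$ put $\phi(x)=\tanh(c)\tanh(v\cdot z)$. Assumption 1 holds for $R(m)=\frac s2\mathbb E(m-y)^2$, $s>0$, with $L$ independent of $d$. For a finite data set it holds for every $C^3$ loss, convex or not.

Constants $C$ depend only on $L$, and do so polynomially. Constants $C'$ may also depend on $d$ and on the bounds for the derivatives of $\phi$. Spaces of probability measures carry the weak topology.

Let $\gamma=\mathcal N(0,\lambda\,\mathrm{Id})$ and $A=\lambda\Delta-x\cdot\nabla$. We write $\mathbb P$ for the law of (2) on $[0,T]$. We write $\mathbb P^0$ for the law of $N$ independent Ornstein–Uhlenbeck processes with generator $A$ and the same initial condition.

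For $\mu=\psi^2\gamma$ with $0\le\psi\in H^1(\gamma)$, set
$$
\mathcal D(\mu)=\lambda\int|\nabla\psi|^2\,d\gamma.
$$
For all other $\mu$, set $\mathcal D(\mu)=I_\lambda(\mu)=\infty$. The functional $\mathcal D$ is convex and lower semicontinuous. The Gaussian log-Sobolev inequality [2], followed by the entropy inequality with $\gamma(e^{|x|^2/4\lambda})=2^{d/2}$, gives
$$
\mathrm{KL}(\mu|\gamma)\le2\mathcal D(\mu),\qquad \mu(|x|^2)\le\lambda\,(8\mathcal D(\mu)+2d). \tag{6}
$$
We call $\psi$, and also $\mu$, *nice* if $\psi$ is smooth, strictly positive and constant outside a compact set. Nice functions are dense among the nonnegative elements of $H^1(\gamma)$.

At time $t_0=\frac12\log2$, the Ornstein–Uhlenbeck transition kernel is $\mathcal N(x/\sqrt2,\frac\lambda2\mathrm{Id})$. Its density $p(x,\cdot)$ with respect to $\gamma$ satisfies
$$
-\frac{|x|^2+2|y|^2}{\lambda}\le\log p(x,y)\le d+\frac{|x|^2}{\lambda}. \tag{7}
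$$

### 2.2 Observables

**Definition 2.2.** A *regular observable* is a functional
$$
G(\mu)=\int g(x,\mu(\chi))\,\mu(dx)
$$
with the following properties. The map $\chi$ is continuous from $\mathbb R^d$ into the unit ball of a separable Hilbert space. The function $g(x,m)$ is continuous, and twice continuously differentiable in $m$. Finally,
$$
\|g\|:=\sup_{x,\ |m|\le1}\max\{|g|,|\partial_mg|,|\partial_m^2g|\}<\infty.
$$

Regular observables are bounded and continuous. They include the loss $F$ and bounded continuous linear statistics, such as the prediction at a test point. For $\lambda\in[0,1]$ we write
$$
\Lambda_\lambda(G)=\sup_\mu\,\{G(\mu)-I_\lambda(\mu)\}.
$$

## 3 The mean-field Fisher information

### 3.1 An energy–dissipation identity

The interaction enters both the Fisher information and the law of the process through the functional
$$
W(\mu)=\int\Big(\frac{|\nabla F'_\mu|^2}{4\lambda}-\frac{AF'_\mu}{2\lambda}\Big)d\mu=:\int w(x,\mu(\phi))\,\mu(dx). \tag{8}
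$$
By Assumption 1, $W$ is a regular observable with $\|w\|\le C/\lambda$.

**Lemma 3.1.** *We have $I_\lambda=\mathcal D+W$, and $I_\lambda$ has compact sublevel sets. Moreover, almost surely,*
$$
\Big|\log\frac{d\mathbb P}{d\mathbb P^0}+N\int_0^TW(\mu^N_t)\,dt\Big|\le C\Big(\frac N\lambda+T\Big). \tag{9}
$$

*Proof.* Let $f=d\mu/d\gamma$. The vector field in (4) is $\lambda\nabla\log f+\nabla F'_\mu$. Expanding the square and using $\lambda\int\nabla f\cdot\nabla F'_\mu\,d\gamma=-\mu(AF'_\mu)$ gives $I_\lambda=\mathcal D+W$. Compactness follows from (6) and lower semicontinuity.

The drift of (2) differs from the Ornstein–Uhlenbeck drift by minus the gradient of $NF(\mu^N)$. Apply Girsanov's theorem, and eliminate the stochastic integral by Itô's formula for $NF(\mu_t^N)$. The result is
$$
\log\frac{d\mathbb P}{d\mathbb P^0}=-\frac N{2\lambda}\big(F(\mu^N_T)-F(\mu_0^N)\big)-N\int_0^TW(\mu^N_t)\,dt+\frac12\int_0^T\mu^N_t\Big(\sum_lD^2R(\mu_t^N(\phi))[\partial_l\phi,\partial_l\phi]\Big)dt.
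$$
The first term is bounded by $CN/\lambda$ and the last by $CT$. ∎

### 3.2 The small-noise limit

If $\mu_n\to\mu$, then $\mu_n(\phi)\to\mu(\phi)$ in $\mathcal H$. Hence $b_{\mu_n}\to b_\mu$ and $H_{\mu_n}\to H_\mu$ uniformly, and $S$ is continuous. Since $|b_\mu(x)|\ge|x|-C$, the critical measures form a compact set. Thus $I_0$ also has compact sublevel sets.

**Proposition 3.2.**

*(a) For all $\mu$ and all $\lambda\in(0,1]$,*
$$
I_\lambda(\mu)\ge S(\mu)+\frac{1}{16\lambda^{3/4}}\int|b_\mu|^2d\mu-C'\lambda^{1/4}.
$$

*(b) For bounded continuous $G$, we have $\limsup_{\lambda\to0}\Lambda_\lambda(G)\le\Lambda_0(G)$.*

*(c) For every critical $\mu$ there are nice measures $\mu_\lambda\to\mu$ with $\limsup_{\lambda\to0}I_\lambda(\mu_\lambda)\le S(\mu)$.*

*Proof.* (a) Assume $I_\lambda(\mu)<\infty$ and drop the index $\mu$. Let $v$ be a locally Lipschitz vector field such that $v$ and $\operatorname{div}v$ grow at most linearly. Use $|u|^2/4\ge u\cdot v-|v|^2$ in (4) and integrate by parts, which is justified by (6). This gives
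$$
I_\lambda(\mu)\ge\int\Big(-\operatorname{div}v+\frac{v\cdot b-|v|^2}{\lambda}\Big)d\mu. \tag{10}
$$
Put $\delta=\lambda^{1/4}/4$. Let $q$ equal $1-\delta$ on $(-\infty,-\delta]$, equal $\delta$ on $[0,\infty)$, and be affine in between. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. Therefore $P(x)=q(H(x))$ is $C'/\delta$-Lipschitz.

Take $v=Pb$. Then
$$
v\cdot b-|v|^2=b\cdot P(\mathrm{Id}-P)b\ge\frac\delta2|b|^2.
$$
Since $-q(h)h\ge h_--\delta(1+|h|)$ for real $h$, we also have
$$
-\operatorname{div}v\ge-\operatorname{tr}(PH)-\frac{C'}\delta|b|\ge\operatorname{tr}H_--C'\delta-\frac{\delta}{4\lambda}|b|^2-\frac{C'\lambda}{\delta^3}.
$$
Inserting both bounds into (10) proves (a).

(b) Choose $\lambda_n\to0$ and $\mu_n$ such that $G(\mu_n)-I_{\lambda_n}(\mu_n)$ converges to the upper limit, which we may assume to be finite. Then $I_{\lambda_n}(\mu_n)$ is bounded, and (a) gives $\int|b_{\mu_n}|^2d\mu_n\to0$. The second moments are therefore bounded, and a subsequence converges to a critical measure $\mu$. Along it, (a) gives $\liminf I_{\lambda_n}(\mu_n)\ge S(\mu)=I_0(\mu)$.

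(c) Fix $\delta>0$ and put $K(x)=|H_\mu(x)|+\delta\,\mathrm{Id}$, where $|H|=\sqrt{H^2}$. Let $X\sim\mu$, and given $X$ let $Y\sim\mathcal N(X,\lambda K(X)^{-1})$. The law $\nu$ of $Y$ tends to $\mu$ as $\lambda\to0$, and
$$
\lambda\nabla\log\nu(Y)=-\mathbb E[K(X)(Y-X)\mid Y].
$$
The increment $Y-X$ is conditionally centred, so Taylor's formula gives $|\nu(\phi)-\mu(\phi)|\le C'\lambda/\delta$. Since $b_\mu(X)=0$, it follows that
$$
b_\nu(Y)=H_\mu(X)(Y-X)+O(\lambda/\delta+|Y-X|^2).
$$
Jensen's inequality now yields
$$
\limsup_{\lambda\to0}I_\lambda(\nu)\le\frac14\int\operatorname{tr}\big[(H_\mu-K)^2K^{-1}\big]d\mu.
$$
An eigenvalue $h$ of $H_\mu$ contributes $(2h_-+\delta)^2/(4|h|+4\delta)\le h_-+\delta$. The right-hand side is thus at most $S(\mu)+d\delta$. Let $\delta\to0$ sufficiently slowly with $\lambda$, and for each $\lambda$ approximate $\nu$ by a nice measure. ∎

## 4 Exponential moments at finite width and time

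The main estimate of this article is the following.

**Theorem 4.1.** *For all $N\ge2$, $T\ge1$, $\lambda\in(0,1]$ and every regular observable $G$,*
$$
\Big|\frac1{NT}\log\mathbb E\exp\Big(N\int_0^TG(\mu_t^N)\,dt\Big)-\Lambda_\lambda(G)\Big|
\le C\Big(\|g\|+\frac1\lambda\Big)\Big(\frac1N+\frac1T\Big)+\frac CT\Big(d+\frac M\lambda\Big).
$$

The difficulty in the upper bound is that empirical measures have infinite Fisher information. We replace them by the conditional law of one neuron given half of the others. The next lemma shows that this changes expectations only by $O(1/N)$, however strongly the neurons are correlated.

**Lemma 4.2.** *Let $X^1,\dots,X^N$ be exchangeable, $N\ge2$, with empirical measure $\mu^N$. Let $k=\lfloor N/2\rfloor$, and let $\nu$ be the conditional law of $X^N$ given $X^1,\dots,X^k$. For every regular observable,*
$$
|\mathbb EG(\mu^N)-\mathbb EG(\nu)|\le\frac{40\|g\|}N.
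$$

*Proof.* Write $m_\mu=\mu(\chi)$ and $\Psi_\mu=\partial_mg(\cdot,m_\mu)$, and let $\|\cdot\|_2$ be the $L^2$ norm of a random vector. By Taylor's formula,
$$
G(\tilde\mu)-G(\mu)=(\tilde\mu-\mu)(g(\cdot,m_\mu))+\langle\mu(\Psi_\mu),m_{\tilde\mu}-m_\mu\rangle+\langle(\tilde\mu-\mu)(\Psi_\mu),m_{\tilde\mu}-m_\mu\rangle+r,
$$
where $|r|\le\frac12\|g\||m_{\tilde\mu}-m_\mu|^2$. If $\mu$ is a conditional expectation of the random measure $\tilde\mu$, the first two terms have mean zero. In that case,
$$
|\mathbb EG(\tilde\mu)-\mathbb EG(\mu)|\le\|(\tilde\mu-\mu)(\Psi_\mu)\|_2\,\|m_{\tilde\mu}-m_\mu\|_2+\tfrac12\|g\|\,\|m_{\tilde\mu}-m_\mu\|_2^2. \tag{11}
$$
Let $\mu'$ and $\mu''$ be the empirical measures of the first $k$ and the last $N-k$ variables. Both measures that we wish to compare are conditional expectations of $\mu''$:
$$
\mu^N=\mathbb E[\mu''\mid\mu^N],\qquad\nu=\mathbb E[\mu''\mid X^1,\dots,X^k].
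$$
Given $\mu^N$, the division into the two groups is uniformly random. Let $\Psi$ be a Hilbert-valued function with $|\Psi|\le1$, which may depend on $\mu^N$. The variance formula for sampling without replacement gives
$$
\|(\mu''-\mu')(\Psi)\|_2^2\le\Big(\frac1k+\frac1{N-k}\Big)\frac N{N-1}\le\frac8N=:\varepsilon^2. \tag{12}
$$
Since $\mu''-\mu^N=\frac kN(\mu''-\mu')$, the bounds (11) and (12) show that
$$
|\mathbb EG(\mu'')-\mathbb EG(\mu^N)|\le\tfrac38\|g\|\varepsilon^2.
$$

Next, $\mu'$ and $\Psi_\nu$ are functions of $X^1,\dots,X^k$, and conditional expectation is the best predictor in $L^2$. Therefore
$$
\|m_{\mu''}-m_\nu\|_2\le\|m_{\mu''}-m_{\mu'}\|_2\le\varepsilon,
$$
and consequently $\|m_{\mu^N}-m_\nu\|_2\le\frac32\varepsilon$. For the same reason,
$$
\|(\mu''-\nu)(\Psi_\nu)\|_2\le\|(\mu''-\mu')(\Psi_\nu)\|_2\le\|(\mu''-\mu')(\Psi_{\mu^N})\|_2+2\|g\|\,\|m_{\mu^N}-m_\nu\|_2\le4\|g\|\varepsilon.
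$$
Now (11) gives $|\mathbb EG(\mu'')-\mathbb EG(\nu)|\le\frac92\|g\|\varepsilon^2$. The two errors add up to at most $5\|g\|\varepsilon^2$. ∎

For independent variables with law $\mu$, the lemma applies with $\nu=\mu$. We use this in the following change of measure, which holds the network at prescribed states one after another.

**Lemma 4.3.** *Let $\mu_1,\dots,\mu_J$ be nice. Divide $[0,T]$ into consecutive intervals of lengths $\alpha_jT\ge t_0$. There is a path law $\mathbb Q$ under which, at every time in the $j$-th interval except its first $t_0$ time units, the neurons are independent with law $\mu_j$, and*
$$
\frac{\mathrm{KL}(\mathbb Q|\mathbb P)}{NT}\le\sum_j\alpha_jI_\lambda(\mu_j)+\frac C{\lambda N}+\frac CT\sum_j\Big(I_\lambda(\mu_j)+d+\frac{1+M}\lambda\Big). \tag{13}
$$

*Proof.* Under $\mathbb Q$ the neurons move independently. Suppose that a neuron is at $x$ when the $j$-th interval begins. It draws a new point from $\mu_j=\psi_j^2\gamma$ and follows the Ornstein–Uhlenbeck bridge of duration $t_0$ to that point. By (6) and (7), the relative entropy of this step with respect to the Ornstein–Uhlenbeck process is
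$$
\mathrm{KL}(\mu_j\,|\,p(x,\cdot)\gamma)\le18\mathcal D(\mu_j)+4d+|x|^2/\lambda.
$$
The average of the last term is at most $M/\lambda$ for $j=1$, and at most $8\mathcal D(\mu_{j-1})+2d$ for $j>1$.

For the rest of the interval, the neuron follows the diffusion with generator $A+2\lambda\nabla\log\psi_j\cdot\nabla$. This preserves $\mu_j$. By Girsanov's theorem it costs relative entropy $\mathcal D(\mu_j)$ per unit time. Summing all these costs gives $\mathrm{KL}(\mathbb Q|\mathbb P^0)$, by the chain rule.

Finally, (9) gives
$$
\mathrm{KL}(\mathbb Q|\mathbb P)\le\mathrm{KL}(\mathbb Q|\mathbb P^0)+N\int_0^T\mathbb E_{\mathbb Q}W(\mu_t^N)\,dt+C(N/\lambda+T).
$$
During the bridges, $|W|\le C/\lambda$. At the other times, $\mathbb E_{\mathbb Q}W(\mu^N_t)\le W(\mu_j)+C/(\lambda N)$ by Lemma 4.2. Since $\mathcal D+W=I_\lambda$ and $\mathcal D\le I_\lambda+C/\lambda$, we obtain (13). ∎

*Proof of Theorem 4.1.* We begin with the upper bound. Put $V=G-W$, so that $\Lambda_\lambda(G)=\sup(V-\mathcal D)$. Since $\mathcal D\ge0$ and $\mathcal D(\gamma)=0$,
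$$
|\Lambda_\lambda(G)|\le\sup|V|\le\|g\|+C/\lambda.
$$
By (9), it suffices to bound $\mathbb E^0\exp(N\int_0^TV(\mu^N_t)\,dt)$. On $[0,t_0]$ we bound $V$ by its supremum. By (7), the law at time $t_0$ has density at most $e^{N(d+M/\lambda)}$ with respect to $\gamma^{\otimes N}$. The Feynman–Kac formula and the spectral theorem then give
$$
\frac1N\log\mathbb E^0\exp\Big(N\int_0^TV(\mu_t^N)\,dt\Big)\le t_0\sup|V|+d+\frac M\lambda+(T-t_0)e_N, \tag{14}
$$
where
$$
e_N=\sup_{\int\psi^2d\gamma^{\otimes N}=1}\int\Big(V(\mu^N)\psi^2-\frac\lambda N|\nabla\psi|^2\Big)d\gamma^{\otimes N}.
$$
We may restrict the supremum to nice $\psi$ on $(\mathbb R^d)^N$. We may also take $\rho=\psi^2$ symmetric, because the Dirichlet energy is convex in $\rho$.

Let $(X^i)$ have density $\rho$, and define $\nu$ as in Lemma 4.2. Let $\tilde\rho$ be the marginal density of $(X^1,\dots,X^k,X^N)$. By the Cauchy–Schwarz inequality and symmetry,
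$$
\mathbb E\mathcal D(\nu)=\frac\lambda4\int\frac{|\nabla_N\tilde\rho|^2}{\tilde\rho}\,d\gamma^{\otimes(k+1)}\le\frac\lambda4\int\frac{|\nabla_N\rho|^2}\rho\,d\gamma^{\otimes N}=\frac\lambda N\int|\nabla\psi|^2d\gamma^{\otimes N}.
$$
Apply Lemma 4.2 to $G$ and to $W$. Since $V(\nu)-\mathcal D(\nu)\le\Lambda_\lambda(G)$, we obtain
$$
e_N\le\Lambda_\lambda(G)+\frac{40(\|g\|+\|w\|)}N.
$$
Together with (14), this proves the upper bound.

For the lower bound, note that $\Lambda_\lambda(G)$ can be computed over nice $\mu$. By comparison with $\gamma$, it suffices to consider those with $I_\lambda(\mu)\le2\|g\|+C/\lambda$. For such a $\mu$, take $\mathbb Q$ from Lemma 4.3 with $J=1$. Jensen's inequality gives
$$
\log\mathbb E\exp\Big(N\int_0^TG(\mu^N_t)\,dt\Big)\ge N\int_0^T\mathbb E_{\mathbb Q}G(\mu^N_t)\,dt-\mathrm{KL}(\mathbb Q|\mathbb P).
$$
For $t\ge t_0$ the integrand is at least $G(\mu)-40\|g\|/N$, and before that it is at least $-\|g\|$. Now use (13) and optimise over $\mu$. ∎

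**Remark 4.4.** The order $1/N+1/T$ cannot be improved. Take $F=0$ and $G(\mu)=\frac14\mu(\chi)^2$, with $\chi$ scalar and $\gamma(\chi)=0$. Then $\Lambda_\lambda(G)=0$ by Pinsker's inequality and (6). Start all neurons at a point where $\chi\ne0$. We have
$$
\mathbb E\mu^N_t(\chi)^2=(\mathbb E\chi(X^1_t))^2+\operatorname{Var}\chi(X^1_t)/N.
$$
By Jensen's inequality, the error in Theorem 4.1 is therefore at least $c(1/T+1/N)$, with $c>0$ independent of $N$ and $T$.

As a first application, a run spends most of its time at approximately second-order critical measures, with very high confidence. Let
$$
\mathcal E(\mu)=S(\mu)+\int\min(1,|b_\mu|^2)\,d\mu.
$$

**Corollary 4.5.** *For all $N\ge2$, $T\ge1$, $\lambda\in(0,1]$ and $r>0$,*
$$
\mathbb P\Big(\frac1T\int_0^T\mathcal E(\mu^N_t)\,dt\ge r+C'\Big(\lambda^{1/4}+\frac1{\lambda N}+\frac{1+M}{\lambda T}\Big)\Big)\le e^{-NTr}.
$$

*Proof.* Let $\delta=\lambda^{1/4}$ and $\sigma(h)=\frac12(\sqrt{h^2+\delta^2}-h)$. Then $h_-\le\sigma(h)\le h_-+\delta$, $|\sigma'|\le1$ and $|\sigma''|\le1/\delta$. Hence
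$$
G(\mu)=\int\Big(\operatorname{tr}\sigma(H_\mu)+\frac{2|b_\mu|^2}{1+|b_\mu|^2}\Big)d\mu
$$
is a regular observable with $\|g\|\le C'/\delta$ and $G\ge\mathcal E$.

Proposition 3.2(a) gives $G\le I_\lambda+C'\lambda^{1/4}$. This is immediate when $\lambda^{-3/4}\ge32$. For the remaining values of $\lambda$ it holds after increasing $C'$, because $G\le C'$. Thus $\Lambda_\lambda(G)\le C'\lambda^{1/4}$, and the claim follows from Theorem 4.1 and Markov's inequality. ∎

## 5 Large deviations in the joint limit

**Theorem 5.1.** *Let $N_n,T_n\to\infty$, with $M$ fixed. Suppose that the noise levels $\lambda_n\in(0,1]$ satisfy one of the following:*

*(i) $\lambda_n=\lambda$ is fixed;*

*(ii) $\lambda_n\to\lambda=0$, while $\lambda_nN_n\to\infty$ and $\lambda_nT_n\to\infty$.*

*Then $\Pi_n=\Pi_{N_n,T_n}$ satisfies the large-deviation principle at speed $N_nT_n$ with the good rate function $\Pi(I_\lambda)=\int I_\lambda\,d\Pi$. That is, for every Borel set $\mathcal B$,*
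$$
-\inf_{\mathcal B^\circ}\Pi(I_\lambda)\le\liminf_n\frac{\log\mathbb P(\Pi_n\in\mathcal B)}{N_nT_n}\le\limsup_n\frac{\log\mathbb P(\Pi_n\in\mathcal B)}{N_nT_n}\le-\inf_{\overline{\mathcal B}}\Pi(I_\lambda).
$$

*Proof.* We omit the index $n$ from $N$ and $T$. The rate function has compact sublevel sets because $I_\lambda$ is nonnegative and has compact sublevel sets.

*Exponential tightness.* The function $u=|x|^2/(4\lambda_n)$ satisfies $Au+\lambda_n|\nabla u|^2=d/2-u$. The associated exponential supermartingale gives
$$
\mathbb E^0\exp\int_0^Tu(X^i_t)\,dt\le e^{u(X_0^i)+dT/2}.
$$
By (9), $d\mathbb P/d\mathbb P^0\le e^{CNT/\lambda_n}$. Hence there is $K_0$, independent of $n$, such that for $K\ge K_0$,
$$
\mathbb P\Big(\int\mu(|x|^2)\,\Pi_n(d\mu)>K\Big)\le e^{-NT(K-K_0)/4}.
$$
The sets $\{\Pi:\int\mu(|x|^2)\,d\Pi\le K\}$ are compact. It therefore suffices to prove the upper bound for compact sets.

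*Upper bound.* Consider cylinder functions $G(\mu)=g(\mu(\chi))$, where $\chi$ is finite-dimensional and $g$ is continuous. These are uniform limits of regular observables. Theorem 4.1, together with Proposition 3.2(b) in case (ii), gives
$$
\limsup_n\frac1{NT}\log\mathbb Ee^{NT\Pi_n(G)}\le\Lambda_\lambda(G). \tag{15}
$$
Cylinder functions generate the weak topology, and $I_\lambda$ is nonnegative and lower semicontinuous. So $I_\lambda$ is the supremum of the cylinder functions $G$ with $0\le G\le I_\lambda$. This family is closed under maxima. By the Lindelöf property it contains a sequence $G_j\uparrow I_\lambda$, and $\Lambda_\lambda(G_j)\le0$ for all $j$.

Given $\Pi$ and $r<\Pi(I_\lambda)$, choose $j$ with $\Pi(G_j)>r$. By (15), the open neighbourhood $\{\Pi':\Pi'(G_j)>r\}$ of $\Pi$ has probability at most $e^{-NT(r-o(1))}$. A finite covering gives the upper bound for compact sets.

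*Lower bound.* Let $\mathcal O$ be open, and let $\Pi\in\mathcal O$ satisfy $\Pi(I_\lambda)<\infty$. By the law of large numbers, empirical measures of samples from $\Pi$ approximate both $\Pi$ and $\Pi(I_\lambda)$. We may thus assume that $\Pi=\sum_{j\le J}\alpha_j\delta_{\mu_j}$ with $\alpha_j>0$.

Choose nice measures $\mu_j^n\to\mu_j$ with $\limsup_nI_{\lambda_n}(\mu_j^n)\le I_\lambda(\mu_j)$. They exist by density in case (i) and by Proposition 3.2(c) in case (ii). Let $\mathbb Q_n$ be the corresponding law from Lemma 4.3. Then
$$
\limsup_n\frac{\mathrm{KL}(\mathbb Q_n|\mathbb P)}{NT}\le\Pi(I_\lambda).
$$
The bridges occupy a vanishing fraction of $[0,T]$. At the other times in the $j$-th interval, $\mu_t^N$ is the empirical measure of $N$ independent samples from $\mu_j^n$. Its expected bounded-Lipschitz distance to $\mu_j$ tends to zero, uniformly over those times. Consequently $\mathbb Q_n(\Pi_n\in\mathcal O)\to1$. The data-processing inequality gives
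$$
\log\mathbb P(\Pi_n\in\mathcal O)\ge-\frac{\mathrm{KL}(\mathbb Q_n|\mathbb P)+\log2}{\mathbb Q_n(\Pi_n\in\mathcal O)},
$$
which completes the proof. ∎

**Corollary 5.2.** *In both regimes, the following hold at speed $N_nT_n$.*

*(a) The averaged network $\bar\mu_{N_n,T_n}$ satisfies the large-deviation principle with rate*
$$
J_\lambda(\mu)=\min\Big\{\Pi(I_\lambda):\int\nu\,\Pi(d\nu)=\mu\Big\},
$$
*which is the closed convex envelope of $I_\lambda$.*

*(b) The average loss satisfies the large-deviation principle whose rate is the closed convex envelope of $\ell\mapsto\inf\{I_\lambda(\mu):F(\mu)=\ell\}$.*

*Proof.* The maps $\Pi\mapsto\int\nu\,d\Pi$ and $\Pi\mapsto\Pi(F)$ are continuous and affine, so the contraction principle [10, Theorem 4.2.1] applies. Each contracted rate is convex and lower semicontinuous. Dirac measures show that it lies below the function whose envelope is claimed. Integration against $\Pi$ shows that it lies above every continuous affine minorant of that function. ∎

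In regime (ii), the infimum of the rate in (b) over $[\ell,\infty)$ is positive exactly when every critical measure with loss at least $\ell$ has $S(\mu)>0$. Indeed, a finite infimum is attained by some $\Pi$, and it is zero only if $\Pi$ is concentrated on $\{I_0=0\}$. Under this strict saddle condition, the probability of an average loss of at least $\ell$ is at most $e^{-cNT}$ for large $n$, with $c>0$ independent of the noise level.

**Example 5.3.** In Example 2.1 with the squared loss, the zero network $\delta_0$ is critical. The eigenvalues of $H_{\delta_0}(0)$ are $1\pm s|\mathbb E[yz]|$, together with copies of $1$. The exponent for spending almost the whole run near the zero network is therefore
$$
I_0(\delta_0)=\big(s|\mathbb E[yz]|-1\big)_+.
$$

The same exponents govern the algorithm in discrete time. The proof is given in Appendix A.

**Proposition 5.4.** *Consider noisy gradient descent,*
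$$
X^i_{k+1}=X^i_k-\eta\,b_{\mu^N_k}(X_k^i)+\sqrt{2\lambda\eta}\,\xi^i_k,
$$
*with independent standard Gaussian vectors $\xi^i_k$. In addition to the hypotheses of Theorem 5.1, suppose that $T_n/\eta_n$ is an integer and that $\eta_n^2/\lambda_n\to0$. Then Theorem 5.1 and Corollary 5.2 hold for the occupation measure $\frac\eta T\sum_{k<T/\eta}\delta_{\mu_k^N}$.*

## 6 A dynamical phase transition for convex losses

Fix $\lambda\in(0,1]$. For convex $R$, the free energy $F+\lambda\mathrm{KL}(\cdot|\gamma)$ is strictly convex, so the equilibrium is unique. One might expect that the cheapest way to produce the average $\mu$ is to stay at $\mu$, which would mean $J_\lambda=I_\lambda$. In the terminology of [3], a failure of this identity is a dynamical phase transition.

**Theorem 6.1.**

*(a) Let $R$ be convex. There is $\varepsilon>0$ such that $J_\lambda(\mu)=I_\lambda(\mu)$ whenever $\mu\propto e^{(h-F'_\mu)/\lambda}\gamma$ for some $h\in C^1$ with $|h|+|\nabla h|\le\varepsilon$.*

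*(b) Let $\mathcal H$ be finite-dimensional, $D^2R$ positive definite and $\phi$ non-constant. Then $J_\lambda(\mu)<I_\lambda(\mu)$ for some $\mu$.*

The measures in (a) are the equilibria of slightly perturbed objectives. Part (b) applies to the squared and logistic losses on finite training sets, at every noise level under consideration.

*Proof.* (a) Take $\varepsilon\le1$, and let $\Pi$ have barycentre $\mu$ and $\Pi(I_\lambda)<\infty$. For $\nu$ with $I_\lambda(\nu)<\infty$, put
$$
f=\frac{d\nu}{d\mu},\qquad u=\nabla h,\qquad \kappa=F'_\nu-F'_\mu,\qquad v=\lambda\nabla\log f+\nabla\kappa.
$$
Then $\lambda\nabla\log\nu+b_\nu=u+v$, and so
$$
4\lambda I_\lambda(\nu)=\nu(|u|^2)+2\lambda\mu(u\cdot\nabla f)+2\nu(u\cdot\nabla\kappa)+\nu(|v|^2). \tag{16}
$$
We integrate the four terms against $\Pi$.

The first gives $\mu(|u|^2)=4\lambda I_\lambda(\mu)$. For the second, $\Pi(I_\lambda)<\infty$ implies $\int\mu(|\nabla f|)\,d\Pi<\infty$. Since $\int f\,d\Pi=1$, Fubini's theorem shows that this term integrates to zero.

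For the third, Taylor's formula gives
$$
\nu(u\cdot\nabla\kappa)=D^2R(\mu(\phi))\big[(\nu-\mu)(\phi),\mu(u\cdot\nabla\phi)\big]+O\big(\varepsilon\|\nu-\mu\|_{TV}^2\big).
$$
The leading part is linear in $\nu-\mu$ and integrates to zero.

For the fourth, we use the proximal Gibbs measure of [7, 21], namely
$$
\hat\nu\propto e^{-\kappa/\lambda}\mu\propto e^{(h-F'_\nu)/\lambda}\gamma.
$$
It is a uniformly bounded perturbation of $\gamma$. By the Holley–Stroock lemma [2], $\nu(|v|^2)\ge c\,\mathrm{KL}(\nu|\hat\nu)$, with $c>0$ independent of $\nu$ and $h$. Jensen's inequality and the monotonicity of $DR$ give
$$
\mathrm{KL}(\nu|\hat\nu)\ge\mathrm{KL}(\nu|\mu)+\frac{(\nu-\mu)(\kappa)}\lambda\ge\mathrm{KL}(\nu|\mu).
$$
By Pinsker's inequality, the fourth term absorbs the remainder in the third once $\varepsilon$ is small. Hence $\Pi(I_\lambda)\ge I_\lambda(\mu)$.

(b) Choose coordinates on the affine hull of $\phi(\mathbb R^d)$. This leaves $W$ unchanged and keeps $D^2R$ positive definite. We may therefore assume that $\phi=(\phi_1,\dots,\phi_n)$, with $n\ge1$ and $1,\phi_1,\dots,\phi_n$ linearly independent. Let $\mathcal V$ be the span of these functions. Suppose that $J_\lambda=I_\lambda$, so that $I_\lambda$ is convex. We will show that $A\mathcal V\subset\mathcal V$, which is impossible.

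The functional $\mathcal D$ is affine on mixtures of smooth bumps with disjoint supports. Hence $W=I_\lambda-\mathcal D$ is convex on such mixtures. Shrink the bumps and use the continuity of $W$. For any distinct points $x_j$, it follows that
$$
\omega(\alpha)=W\Big(\sum_j\alpha_j\delta_{x_j}\Big)=\sum_j\alpha_j\,w\Big(x_j,\sum_i\alpha_i\phi(x_i)\Big)
$$
is convex on the probability simplex.

Choose $x_0,\dots,x_n$ with affinely independent images under $\phi$, and let $\Delta$ be the open simplex spanned by these images. Let $c_j(x)$ be the barycentric coordinates of $\phi(x)$, so that $c_j\in\mathcal V$. Add any further point $x_{n+1}=x$, and consider the direction
$$
\zeta=\delta_x-\sum_{j\le n}c_j(x)\delta_{x_j}.
$$
It satisfies $\zeta(1)=0$ and $\zeta(\phi)=0$, so $\omega$ is affine along $\zeta$. The Hessian of $\omega$ is positive semidefinite on the tangent space of the simplex, and thus has $\zeta$ in its kernel. Therefore the directional derivative
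$$
\partial_\zeta\omega=\zeta(w(\cdot,m)),\qquad m=\sum_i\alpha_i\phi(x_i),
$$
is constant over all strictly positive weights $\alpha$. Every $m\in\Delta$ arises from such weights. As $x$ was arbitrary, we conclude that
$$
w(\cdot,m)-w(\cdot,m')\in\mathcal V\qquad\text{for all }m,m'\in\Delta.
$$

By (8), $4\lambda\,w(\cdot,m)=|\nabla(r\cdot\phi)|^2-2A(r\cdot\phi)$ with $r=DR(m)$. Modulo $\mathcal V$, this polynomial in $r$ is constant on $DR(\Delta)$. That set is open because $D^2R$ is invertible. The linear part of the polynomial therefore vanishes modulo $\mathcal V$, which says that $A\mathcal V\subset\mathcal V$.

The operator $A$ is symmetric on $\mathcal V\subset L^2(\gamma)$, so $\mathcal V$ is spanned by eigenfunctions of $A$. These are polynomials [2]. Since all elements of $\mathcal V$ are bounded, they must be constant. This contradicts $n\ge1$. ∎

## 7 Conclusion and outlook

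To leading exponential order, the probability of an atypical time average depends on the width and the training time only through their product. At fixed noise, the exponent is obtained by convexifying the Fisher information. At vanishing noise, it is determined by the critical measures and their average negative curvature. Neither conclusion requires a convex loss.

Our results assume bounded features, exact gradients and additive isotropic noise. Minibatch noise generally destroys the reversibility used in Lemma 3.1 and is not covered. For non-convex $R$, the rate can also vanish at unstable states, because $I_0$ does not detect instabilities caused only by $D^2R$. Resolving those states requires a finer speed than $NT$.

## Appendix A. Proof of Proposition 5.4

In this appendix, constants may also depend on $M$. Note that $\eta\to0$. Let $\mathbf b$ be the vector field on $(\mathbb R^d)^N$ with components $b_{\mu^N}(x_i)$. It is Lipschitz uniformly in $N$, and $|\mathbf b(x)-x|\le C\sqrt N$.

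Let $\underline t$ be the last multiple of $\eta$ before $t$. Let $\mathbb P^\eta$ be the law of
$$
dX_t=-\mathbf b(X_{\underline t})\,dt+\sqrt{2\lambda}\,dB_t,
$$
which interpolates the iterates. Put $Y=\lambda^{-1}\int_0^T|X_t-X_{\underline t}|^2dt$. We claim that, under both $\mathbb P$ and $\mathbb P^\eta$,
$$
\log\mathbb Ee^{KY}=o(NT)\qquad\text{for every fixed }K>0. \tag{17}
$$

Let $\beta_k$ be the supremum of $|B_t-B_{k\eta}|$ over the $k$-th step, and let $Z=\eta\sum_k|X_{k\eta}|^2$. Grönwall's lemma gives
$$
Y\le C'\frac{\eta^2}\lambda(Z+NT)+C'\eta\sum_k\beta_k^2. \tag{18}
$$
The Brownian coordinates and steps are independent. For fixed $K$ and small $\eta$, this gives $\log\mathbb E\exp(K\eta\sum_k\beta_k^2)\le C'K\eta NT$.

By variation of constants, $X_{k\eta}$ is the sum of a vector with squared norm at most $C'N$ and a centred Gaussian autoregression $O_k$. The latter has coefficient $e^{-\eta}$ or $1-\eta$, and innovation variance at most $2\lambda\eta$ per coordinate. The covariance of $(\sqrt\eta\,O_k)_k$ therefore has norm at most $C'\lambda$ and trace at most $C'\lambda NT$. Hence $\log\mathbb Ee^{cZ/\lambda}\le C'NT/\lambda$ for some $c>0$. For small $\eta$, Jensen's inequality yields
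$$
\log\mathbb Ee^{K\eta^2Z/\lambda}\le C'K\eta^2NT/\lambda.
$$
Together with (18) and the Cauchy–Schwarz inequality, these bounds prove (17).

By Girsanov's theorem, each of $\mathbb P$ and $\mathbb P^\eta$ has a density with respect to the other of the form $\exp(\mathcal M_T-\frac12\langle\mathcal M\rangle_T)$, where $\mathcal M$ is a local martingale and $\langle\mathcal M\rangle_T\le C'Y$. For $q>1$, the $q$-th moment of this density is at most
$$
\big(\mathbb Ee^{2q^2\langle\mathcal M\rangle_T}\big)^{1/2}=e^{o(NT)}.
$$
Hölder's inequality gives $\mathbb P^\eta(E)\le\mathbb P(E)^{1-1/q}e^{o(NT)}$ for all events $E$, and the same bound with the two laws exchanged. Letting $q\to\infty$ transfers Theorem 5.1 to the interpolated process.

Finally, equip $\mathcal P(\mathbb R^d)$ with the bounded-Lipschitz metric. The resulting 1-Wasserstein distance between the occupation measures of the interpolation and of the iterates is at most $(\lambda Y/(NT))^{1/2}$. By (17), the two are exponentially equivalent, so they satisfy the same large-deviation principle [10, Theorem 4.2.13]. ∎
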